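\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\title[Aggregations and critical subfamilies]{Aggregations of quadratic inequalities and hidden convexity of critical subfamilies}
\author{Claude}
\date{Autonomous unpublished manuscript}

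\begin{document}

\begin{abstract}
Let $S$ be defined by $m$ strict quadratic inequalities. Blekherman, Dey and Sun proved that $\conv(S)$ is an intersection of aggregations of these inequalities when the whole system has hidden hyperplane convexity (HHC). We show that, once one good aggregation exists, HHC is needed only for certain \emph{critical} subfamilies of the constraints. The new hypothesis holds on an open set of systems with nonconvex $S$ for every $m$, whereas for $m\ge4$ the earlier one holds only on a set of measure zero. Our conclusion is that every hyperplane missing $\conv(S)$ is cut off by a single aggregation, and for generic systems the new hypothesis is necessary as well as sufficient for it. We also prove that if aggregations describe the convex hull of a generic system, then convex components of at most $m^2-m$ of them do. Finally, we settle two conjectures of Blekherman, Dey and Sun: under HHC a proper convex hull is always certified by a convex aggregation, and infinitely many aggregations may be needed to describe it.
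\end{abstract}

\maketitle

\section{Introduction}

A nonnegative combination of the inequalities defining a set $S\subseteq\R^n$ is called an \emph{aggregation}. For a polyhedron, linear programming duality says that aggregations account for all valid linear inequalities. For quadratic constraints the corresponding question is whether $\conv(S)$ is the intersection of the \emph{good} aggregations, those which are valid on $\conv(S)$ and whose matrix has at most one negative eigenvalue.

Y{\i}ld{\i}ran \cite{Y} showed that the answer is yes for two inequalities. Dey, Mu\~noz and Serrano \cite{DMS} treated three inequalities whose matrices have a positive definite linear combination (PDLC). Blekherman, Dey and Sun \cite[Theorem 2.9]{BDS} unified these results: for any number of inequalities it is enough that the homogenized quadratic map sends every linear hyperplane to a convex set. They called this property \emph{hidden hyperplane convexity} (HHC). Later, Blekherman and Dunbar \cite{BD} used a spectral sequence to find further positive cases among triples of closed inequalities, assuming a smooth spectral curve and no common real projective zero. They also showed that four aggregations suffice for sufficiently regular triples with PDLC. All these descriptions rest on the same stronger property: each hyperplane that misses $\conv(S)$ is cut off entirely by one aggregation. A version of it is isolated in \cite[Proposition 3.5]{BD}. We call it \emph{strong exactness}.

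HHC involves all the constraints at once, including those that never interact. This makes it very restrictive. Our contributions are as follows.

\begin{itemize}
\item \emph{A weaker sufficient condition.} If a good aggregation exists, then HHC is needed only for \emph{critical} subfamilies, which consist of constraints that become active together along a singular good aggregation (Theorem~\ref{thm:main}). No regularity is assumed, and \cite[Theorem 2.9]{BDS} is a special case. For every number $m$ of constraints the new hypothesis holds on an open set of systems with nonconvex $S$. For $m\ge4$ the earlier hypothesis fails generically (Proposition~\ref{prop:rare}).

\item \emph{Necessity.} For generic systems the new hypothesis is equivalent to strong exactness (Theorem~\ref{thm:generic}). We also characterize strong exactness under an explicit constraint qualification (Theorem~\ref{thm:nondeg}). For three inequalities this leaves a single type of obstruction, whether or not the quadrics have a common zero.

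\item \emph{Finiteness and certificates.} For generic systems, whenever aggregations give the convex hull, convex components of at most $m^2-m$ of them suffice (Theorem~\ref{thm:finite}). The same bound was obtained in \cite[Theorem 2.18]{BDS} from HHC and PDLC for every triple. We also prove Conjectures 3.1 and 3.3 of \cite{BDS}.
\end{itemize}

Two ideas in the proof of Theorem~\ref{thm:main} have precedents. That only simultaneously active constraints matter is familiar from work on exact semidefinite relaxations \cite{YAB,AKW,KKA}. That nonconvexity of a quadratic image is tied to a multiple extreme eigenvalue appears in \cite{GJK}. We combine them in a continuation argument over the cone of valid linear inequalities.

Section~\ref{sec:results} states the results, and Section~\ref{sec:open} lists what remains open. The proofs occupy Sections~\ref{sec:main}--\ref{sec:cert}.

\section{Main results}\label{sec:results}

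\subsection{Notation and preliminaries}

Let $n\ge3$, $m\ge2$, $N=n+1$ and $[m]=\{1,\dots,m\}$. We consider
\[
S=\{x\in\R^n: f_i(x)<0,\ i\in[m]\},\qquad f_i(x)=x^\top A_ix+2b_i^\top x+c_i .
\]
Unless we say otherwise, \emph{we assume throughout that $S\neq\emptyset$ and $\conv(S)\ne\R^n$.}

\begin{enumerate}
\item We write $Q_i=\left[\begin{smallmatrix}A_i&b_i\\ b_i^\top&c_i\end{smallmatrix}\right]$, $q_i(z)=z^\top Q_iz$ and $q=(q_1,\dots,q_m)$. The homogenized sets are $S^h=\{z\in\R^N:q(z)<0\}$ and $T^h=\{z\in\R^N:q(z)\le0\}$.

\item For $\lambda\in\R^m$ let $Q_\lambda=\sum_i\lambda_iQ_i$, and define $q_\lambda,f_\lambda,A_\lambda,b_\lambda,c_\lambda$ likewise. Let $S_\lambda=\{x:f_\lambda(x)<0\}$. The standard simplex of $\R^m$ is $\Delta$, and $e_i$ denotes a standard basis vector.

\item The set $\Omega$ of \emph{good} aggregations consists of the $\lambda\in\R^m_+\setminus\{0\}$ such that $\conv(S)\subseteq S_\lambda$ and $Q_\lambda$ has at most one negative eigenvalue. For $\lambda\in\Omega$, the component of $S_\lambda$ containing $S$ is convex and is denoted $S_\lambda^+$. We call $\lambda$ \emph{singular} if $\det Q_\lambda=0$.

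\item A family $I\subseteq[m]$ satisfies \emph{HHC} if $(q_i)_{i\in I}$ maps every linear hyperplane of $\R^N$ onto a convex set. This property passes to subfamilies. The family satisfies \emph{PDLC} if some real linear combination of the $Q_i$, $i\in I$, is positive definite.

\item A statement holds for \emph{generic} systems if, for each $n$ and $m$, the tuples $(Q_1,\dots,Q_m)$ that satisfy the standing assumption and violate the statement lie in a proper algebraic subset.
\end{enumerate}

We use two classical facts about a pair of real quadratic forms. Their joint image is convex (Dines \cite{Dines}), so families with at most two elements satisfy HHC. In dimension at least three, if they have no common nontrivial zero, then they have a positive definite linear combination (Finsler--Calabi \cite{Calabi}).

\begin{definition}
The system is \emph{exact} if $\conv(S)=\bigcap_{\lambda\in\Omega}S_\lambda$. It is \emph{strongly exact} if for every affine hyperplane $E\subseteq\R^n$ disjoint from $\conv(S)$ there is $\lambda\in\Omega$ with $S_\lambda\cap E=\emptyset$.
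\end{definition}

Every point outside the open convex set $\conv(S)$ lies on such a hyperplane, so strong exactness implies exactness.

\subsection{Hidden hyperplane convexity of critical families}

\begin{definition}
A \emph{ruling} of a singular $\lambda\in\Omega$ is a maximal linear subspace of $\R^N$ on which $q_\lambda$ vanishes identically. A symmetric matrix $X$ is \emph{feasible} if $X\succeq0$, $X\ne0$ and $\ip{Q_i}{X}\le0$ for all $i$. If the range of a feasible $X$ lies in a ruling $L$, we call $L$ a \emph{critical ruling} and
\[
I=\{i\in[m]:\ip{Q_i}{X}=0\}
\]
a \emph{critical family}.
\end{definition}

When $X=zz^\top$, the family $I$ is the set of constraints active at the point $z\in T^h$. In general $\ip{Q_\lambda}{X}=0$, which forces $\supp\lambda\subseteq I$. A critical family never satisfies PDLC, because all its linear combinations are orthogonal to $X$.

\begin{theorem}\label{thm:main}
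Suppose that $\Omega\ne\emptyset$ and that every critical family satisfies HHC. Then the system is strongly exact. In particular,
\[
\conv(S)=\bigcap_{\lambda\in\Omega}S_\lambda .
\]
Both hypotheses hold if the whole family $[m]$ satisfies HHC.
\end{theorem}

The condition $\Omega\ne\emptyset$ is clearly necessary. The proof is in Section~\ref{sec:main}. The following consequence does not require finding any rulings.

\begin{corollary}\label{cor:check}
Let $P=\{i:A_i\succ0\}$, and suppose $\Omega\neq\emptyset$, which is automatic if $P\ne\emptyset$. If every family $I\not\subseteq P$ satisfies HHC or PDLC, then the system is strongly exact. This is the case if every triple not contained in $P$ satisfies PDLC.
\end{corollary}

\begin{proof}
If $\lambda\in\Delta$ is supported in $P$, then $A_\lambda\succ0$. So $S_\lambda$ is convex, and $Q_\lambda$ has $n$ positive eigenvalues and, as $S\neq\emptyset$, one negative eigenvalue. Thus $\lambda$ is good and nonsingular. Hence no critical family is contained in $P$. Critical families fail PDLC, so they satisfy HHC. For the last claim, a family $I\not\subseteq P$ either has at most two elements or contains a triple not contained in $P$.
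\end{proof}

\begin{example}[An open set of systems]\label{ex:open}
Take any number of open ellipsoids with nonempty intersection. Choose finitely many boundary points of the intersection, each lying on the boundary of only one ellipsoid, and remove a small closed ball around each. The resulting set $S$ is not convex. A triple of constraints that includes a removed ball contains two constraints with disjoint zero sets. Their quadratic parts are definite, so their homogenizations have no common nontrivial zero, and the triple satisfies PDLC. Corollary~\ref{cor:check} therefore applies to this system and to all sufficiently small perturbations of it. Here $m$ is arbitrary, whereas HHC allows at most $n$ linearly independent constraints \cite[Remark 2.2]{BDS}.
\end{example}

With four or more constraints, no open set of systems is covered by \cite[Theorem 2.9]{BDS}, however large $n$ is.

\begin{proposition}\label{prop:rare}
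Let $m\ge4$. A generic system with $\emptyset\ne\conv(S)\ne\R^n$ does not satisfy HHC.
\end{proposition}

This is proved in Section~\ref{sec:generic}.

\subsection{Necessary and sufficient conditions}

Outside a proper algebraic subset, the hypothesis of Theorem~\ref{thm:main} cannot be weakened.

\begin{theorem}\label{thm:generic}
For generic systems the following are equivalent.
\begin{enumerate}
\item The system is strongly exact.
\item $\Omega\ne\emptyset$ and every critical family satisfies HHC.
\item $\Omega\ne\emptyset$ and every critical family has at most two elements.
\end{enumerate}
\end{theorem}

We deduce this from a criterion in which genericity is replaced by an explicit condition. Call the tuple $(Q_1,\dots,Q_m)$ \emph{nondegenerate} if for every singular $\mu\in\Delta$ there is $\nu\in\Delta$ such that $q_\nu$ is positive definite on $\ker Q_\mu$. Generic tuples are nondegenerate (Lemma~\ref{lem:trans}).

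\begin{theorem}\label{thm:nondeg}
A nondegenerate system is strongly exact if and only if $\Omega\ne\emptyset$ and every critical ruling contains a nonzero point of $T^h$.
\end{theorem}

For three inequalities, say that a ruling is \emph{twisted} if it is a plane with linear coordinates $s,t$ in which the restrictions of $q_1,q_2,q_3$ span the same space as $s^2-t^2$ and $st$. This pair of forms underlies the counterexample in \cite[Example 2.11]{BDS}. It turns out to be the only obstruction.

\begin{corollary}\label{cor:three}
Let $m=3$.
\begin{enumerate}
\item A nondegenerate system is strongly exact if and only if $\Omega\neq\emptyset$ and no singular good aggregation with three positive weights has a twisted ruling.
\item A generic system in which $q_1,q_2,q_3$ have a common nontrivial real zero is strongly exact if and only if every $\lambda\in\Delta$ is good and nonsingular. In that case $S$ is convex.
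\end{enumerate}
\end{corollary}

So for generic triples with nonconvex $S$, the absence of common zeros assumed in \cite{BD} is necessary for strong exactness. Theorem~\ref{thm:nondeg} and part (1) are proved in Section~\ref{sec:nondeg}, and Theorem~\ref{thm:generic} and part (2) in Section~\ref{sec:generic}. These necessity statements concern strong exactness, which differs from exactness.

\begin{example}[Exact but not strongly exact]\label{ex:weak}
The functions $-x_1x_2$, $-x_2x_3$, $-x_3$ define the open positive orthant of $\R^3$. Each $e_i$ is good, so the system is exact. Suppose $\lambda\geq0$ and $f_\lambda\ge0$ on the plane $x_1+x_2+x_3=-1$. Then $q_\lambda\ge0$ on $\{z\in\R^4:\sum_j z_j=0\}$. Evaluating at $(1,1,0,-2)$, $(-2,0,1,1)$ and $(0,1,1,-2)$ gives in turn $\lambda_1=0$, $\lambda_3=0$ and $\lambda_2=0$.
\end{example}

\subsection{The number of aggregations}

The next result assumes only exactness. The set $\Omega\cap\Delta$ is compact (Lemma~\ref{lem:basic}). For each edge $[e_i,e_j]$ of $\Delta$ that meets $\Omega$, take the first and the last point of $\Omega$ on that edge, and let $\Lambda$ be the set of all these points. Then $|\Lambda|\le m^2-m$. By the same lemma, each element of $\Lambda$ is a vertex of $\Delta$ or is singular.

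\begin{theorem}\label{thm:finite}
If a generic system is exact, then $\conv(S)=\bigcap_{\lambda\in\Lambda}S_\lambda^+$.
\end{theorem}

Genericity cannot be replaced by HHC. The following example proves \cite[Conjecture 3.1]{BDS} with three inequalities, the smallest number possible in view of \cite{Y}.

\begin{theorem}\label{thm:infinite}
For $(x,y)\in\R^2\times\R^2$ let $f_1=\|x\|^2-1$, $f_2=\|y\|^2-1$ and $f_3=-2x^\top y$. This system satisfies HHC, and every $\Omega'\subseteq\Omega$ with $\conv(S)=\bigcap_{\lambda\in\Omega'}S_\lambda$ is uncountable.
\end{theorem}

Section~\ref{sec:finite} contains both proofs.

\subsection{Certifying that the convex hull is proper}

The second statement below is \cite[Conjecture 3.3]{BDS}. We prove it in Section~\ref{sec:cert}.

\begin{theorem}\label{thm:cert}
A strongly exact system has an aggregation $\lambda\ge0$ such that $A_\lambda\succeq0$ and $f_\lambda$ is not constant. If we assume only that $S\ne\emptyset$ and that $[m]$ satisfies HHC, then $\conv(S)\ne\R^n$ if and only if such an aggregation exists.
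\end{theorem}

\section{Conclusions and open questions}\label{sec:open}

Once a good aggregation exists, strong exactness can fail only because of singular good aggregations and the constraints that are active along their rulings. For generic data it fails precisely when some critical family has three or more elements.

We leave three questions open. First, we have no necessary and sufficient condition for degenerate systems. Second, Theorem~\ref{thm:finite} reduces exactness of a generic system to an explicit candidate for the convex hull, but we do not give a criterion for exactness in terms of critical families. Third, we do not know whether the closure of $\conv(S)$ is a projection of a spectrahedron for every strongly exact system.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $S^+=\{t(x,1):x\in S,\ t>0\}$ and $K=\conv(S^+)$, so that $K$ is the open cone over $\conv(S)\times\{1\}$. Let $K^*=\{\alpha:\alpha^\top z\ge0\text{ for all }z\in K\}$ and $H_\alpha=\alpha^\perp$. As $K$ is open and nonempty, each $\alpha\in K^*\setminus\{0\}$ is strictly positive on $K$. In particular $K^*\setminus\{0\}$ is convex. We say that $\lambda\in\Delta$ \emph{certifies} $\alpha\in K^*\setminus\{0\}$ if $q_\lambda\ge0$ on $H_\alpha$.

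A form with exactly one negative eigenvalue can be written as
\begin{equation}\label{eq:normal}
-t^2+\|u\|^2
\end{equation}
in linear coordinates $(t,u,w)$, where $t$ is a scalar and $w$ parametrizes the kernel. It is negative on the convex cone $\{t>\|u\|\}$ and on the opposite cone, and nowhere else. The maximal subspaces on which it vanishes are the spaces $\{(s,su_0,w)\}$ for fixed unit vectors $u_0$. If there are no $u$ coordinates, the only one is $\{t=0\}$. Such a subspace contains the kernel with codimension at most one.

For $\lambda\in\Omega$ the form $q_\lambda$ is negative on the connected set $K$. So it has the form \eqref{eq:normal}, and we choose the sign of $t$ so that $K\subseteq K_\lambda:=\{t>\|u\|\}$. The next lemma collects standard facts; compare \cite{Y,DMS} and \cite[Section 5]{BDS}.

\begin{lemma}\label{lem:basic}\
\begin{enumerate}
\item $S^h=S^+\cup(-S^+)$. Hence $H_\alpha\cap S^h=\emptyset$ for all $\alpha\in K^*\setminus\{0\}$.
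\item If $\lambda$ certifies $\alpha$, then $\lambda\in\Omega$ and $\ker Q_\lambda\subseteq H_\alpha$.
\item Let $\lambda\in\Omega\cap\Delta$, $p\in K$ and $\alpha=-Q_\lambda p$. Then $\alpha$ is positive on $\overline{K_\lambda}\setminus\ker Q_\lambda$, $\lambda$ certifies $\alpha$, and the zero set of $q_\lambda$ on $H_\alpha$ is $\ker Q_\lambda$. If $\lambda$ is nonsingular, then $\alpha\in\inte K^*$.
\item $\Omega\cap\Delta$ is compact and contains a neighborhood in $\Delta$ of each of its nonsingular points.
\item The system is strongly exact if and only if every $\alpha\in K^*\setminus\{0\}$ is certified.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $(y,0)\in S^h$, then for every $x$ both points $x\pm sy$ lie in $S$ for large $s$. This contradicts $\conv(S)\ne\R^n$.

(2) The form $q_\lambda$ is nonnegative on a hyperplane and negative on $S^+$, so it has exactly one negative eigenvalue. The two opposite cones where it is negative miss $H_\alpha$, so they lie on opposite sides of it. The one on which $\alpha>0$ contains $S^+$, and hence $K$. Thus $\lambda\in\Omega$. This cone is invariant under translation by $\ker Q_\lambda$, so $\alpha$ vanishes on the kernel.

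(3) If $p=(t',u',w')$, then $t'>\|u'\|$ and $\alpha^\top z=t't-u'^\top u$, which gives the first claim. The decomposition $\R^N=\R p\oplus H_\alpha$ is orthogonal for $Q_\lambda$, and $q_\lambda(p)<0$. This gives the next two. If $Q_\lambda$ is invertible, then $-Q_\lambda K$ is an open subset of $K^*$.

(4) By (2) and (3), $\Omega\cap\Delta$ is a projection of the compact set of pairs $(\lambda,\alpha)$ such that $\|\alpha\|=1$ and $\lambda$ certifies $\alpha$. For nonsingular $\lambda$, the form $q_\lambda$ is positive definite on the hyperplane in (3), so nearby points of $\Delta$ certify the same $\alpha$.

(5) The affine hyperplanes missing $\conv(S)$ are the sets $\{x:\alpha^\top(x,1)=0\}$ with $\alpha\in K^*\setminus\R e_N$. By homogeneity and continuity, $f_\lambda\ge0$ on such a hyperplane if and only if $q_\lambda\ge0$ on $H_\alpha$. At least one such $\alpha$ exists, and $e_N$ is the limit of $e_N+\varepsilon\alpha$. A nonzero limit of certified vectors is certified, since $\Delta$ is compact.
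\end{proof}

For $\alpha\in K^*\setminus\{0\}$ let $D_\alpha=\{X\succeq0:\tr X=1,\ \range X\subseteq H_\alpha\}$. By the minimax theorem,
\begin{equation}\label{eq:v}
v(\alpha):=\max_{\lambda\in\Delta}\ \min_{X\in D_\alpha}\ip{Q_\lambda}{X}
=\min_{X\in D_\alpha}\ \max_{i\in[m]}\ip{Q_i}{X},
\end{equation}
and a saddle point exists. The inner minimum on the left is the least eigenvalue of the restriction of $q_\lambda$ to $H_\alpha$. Hence $v$ is continuous, and $\alpha$ is certified if and only if $v(\alpha)\ge0$.

\begin{proposition}\label{prop:open}
If every critical family satisfies HHC, then $\{v\ge0\}$ is open in $K^*\setminus\{0\}$.
\end{proposition}

\begin{proof}
Suppose that $\alpha_k\to\alpha$ in $K^*\setminus\{0\}$, with $v_k:=v(\alpha_k)<0\le v(\alpha)$. Then $v_k\to0$. Write $H_k=H_{\alpha_k}$. We will find a point of $S^h$ in some $H_k$, contradicting Lemma~\ref{lem:basic}(1).

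\emph{Step 1: a singular certificate.} Let $(\lambda^k,Y_k)$ be a saddle point of \eqref{eq:v} for $\alpha_k$. Then $\ip{Q_i}{Y_k}\le v_k<0$ for all $i$. Since $H_k$ misses $S^h$, we have $\rank Y_k\ge2$. As $Y_k$ minimizes $\ip{Q_{\lambda^k}}{\cdot}$ on $D_{\alpha_k}$, the least eigenvalue $v_k$ of $q_{\lambda^k}$ on $H_k$ has multiplicity at least two.

Pass to a subsequence with $\lambda^k\to\lambda$. Then $q_\lambda\ge0$ on $H_\alpha$, and its zero set $L_0$ in $H_\alpha$ is a subspace of dimension at least two. By Lemma~\ref{lem:basic}(2), $\lambda$ is good. By \eqref{eq:normal} it is singular. So $L_0$ is contained in a ruling $L$ of $\lambda$.

\emph{Step 2: a critical family.} Consider the convex set
\[
\mathcal X_k=\{X\succeq0:\ \range X\subseteq H_k,\ \ip{Q_i}{X}\le-1\text{ for all }i\}.
\]
Call $i$ \emph{tight} at $X$ if $\ip{Q_i}{X}=-1$. The matrix $Y_k/|v_k|$ lies in $\mathcal X_k$ and has a tight index. Choose $X_k\in\mathcal X_k$ with as many tight indices as possible. After passing to a subsequence, the set $J\neq\emptyset$ of tight indices does not depend on $k$, and $X_k/\tr X_k$ converges to some $X\in D_\alpha$.

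By \eqref{eq:v} we have $v_k\le-1/\tr X_k$, so $\tr X_k\to\infty$. Therefore $X$ is feasible, and $\ip{Q_i}{X}=0$ for $i\in J$. Moreover $\ip{Q_\lambda}{X}\le0$ while $q_\lambda\geq0$ on $H_\alpha$, so $\range X\subseteq L_0\subseteq L$. Thus $J$ is contained in a critical family, and so it satisfies HHC.

\emph{Step 3: a point of $S^h$.} Fix $k$. The image of $H_k$ under $(q_i)_{i\in J}$ is a convex cone, and $X_k$ is a sum of matrices $yy^\top$ with $y\in H_k$. So there is $z\in H_k$ with $q_i(z)=\ip{Q_i}{X_k}=-1$ for all $i\in J$.

Move along the segment from $X_k$ to $zz^\top$. All indices in $J$ stay tight. If another index became tight, the first point at which this happened would lie in $\mathcal X_k$ and have more tight indices than $X_k$. Hence $q_i(z)<-1$ for all $i\notin J$, and $z\in S^h\cap H_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\{v\ge0\}$ is closed in $K^*\setminus\{0\}$. It is open by Proposition~\ref{prop:open} and nonempty by Lemma~\ref{lem:basic}(3). Since $K^*\setminus\{0\}$ is connected, all its elements are certified, and Lemma~\ref{lem:basic}(5) gives strong exactness.

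Now suppose that $[m]$ satisfies HHC. Then so does every critical family. If $v(e_N)<0$, some $X\in D_{e_N}$ has $\ip{Q_i}{X}<0$ for all $i$. Convexity of the cone $q(H_{e_N})$ then gives a point of $S^h\cap H_{e_N}$, which is impossible. So $e_N$ is certified and $\Omega\ne\emptyset$.
\end{proof}

\section{Nondegenerate systems}\label{sec:nondeg}

For a nondegenerate tuple, no feasible $X$ has its range in $\ker Q_\mu$ with $\mu\in\Delta$. Otherwise we would have $\ip{Q_\nu}{X}>0$ for some $\nu\in\Delta$. This observation and the next lemma hold for tuples of matrices of any size, without the standing assumption.

\begin{lemma}\label{lem:strict}
Let the tuple be nondegenerate and let $ZZ^\top$ be feasible. Then there are matrices $Z'$ of the same size as $Z$, arbitrarily close to $Z$, with $\ip{Q_i}{Z'Z'^\top}<0$ for all $i$.
\end{lemma}

\begin{proof}
Let $I=\{i:\ip{Q_i}{ZZ^\top}=0\}$. By the observation, no convex combination of the matrices $Q_iZ$, $i\in I$, is zero. By separation there is $W$ with $\ip{Q_iZ}{W}<0$ for all $i\in I$. Take $Z'=Z+\varepsilon W$ with $\varepsilon>0$ small.
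\end{proof}

Taking $Z$ to be a vector gives $T^h=\overline{S^h}=\overline{S^+}\cup(-\overline{S^+})$.

\begin{lemma}\label{lem:face}
Let the system be nondegenerate with $\Omega\ne\emptyset$.
\begin{enumerate}
\item Some good aggregation is nonsingular.
\item Let $\lambda\in\Omega$ and let $L$ be a maximal subspace on which $q_\lambda$ vanishes. Every nonzero point of $L\cap\overline K$ is a sum of linearly independent points of $L\cap T^h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\mu\in\Omega\cap\Delta$ be singular, and take $\alpha$ from Lemma~\ref{lem:basic}(3). On $H_\alpha$ the form $q_\mu$ is nonnegative with zero set $\ker Q_\mu$. Some $q_\nu$ with $\nu\in\Delta$ is positive definite on this kernel. So $q_{\mu+\varepsilon\nu}$ is positive definite on $H_\alpha$ for small $\varepsilon>0$. Thus $\mu+\varepsilon\nu$ is good, with $n$ positive eigenvalues and one negative eigenvalue.

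(2) In the coordinates \eqref{eq:normal} of a nonsingular good aggregation, the cone $\overline{S^+}$ has the compact base $\overline{S^+}\cap\{t=1\}$. So its convex hull is closed and equals $\overline K$. By Carath\'eodory's theorem, a nonzero $z\in L\cap\overline K$ is a sum of linearly independent points $z_a\in\overline{S^+}\subseteq T^h$.

Now use the coordinates \eqref{eq:normal} for $q_\lambda$, and let $u_0$ be the unit vector defining $L$. The functional $t-u_0^\top u$ (just $t$ if there are no $u$ coordinates) is nonnegative on $\overline{K_\lambda}$, and its zero set there is $L\cap\overline{K_\lambda}$. It vanishes at $z$, hence at each $z_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nondeg}]
$(\Rightarrow)$ Strong exactness gives $\Omega\neq\emptyset$. Suppose $L$ is a critical ruling with $L\cap T^h=\{0\}$. By Lemma~\ref{lem:face}(2), $L\cap\overline K=\{0\}$. Write a feasible matrix with range in $L$ as $ZZ^\top$, where $Z$ has independent columns.

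Take $Z'$ from Lemma~\ref{lem:strict}, so close to $Z$ that its range still meets the closed cone $\overline K$ only at $0$. This range misses the open convex cone $K$, so it lies in $H_\alpha$ for some $\alpha\in K^*\setminus\{0\}$. Then $v(\alpha)<0$ by \eqref{eq:v}, contradicting strong exactness.

$(\Leftarrow)$ By Lemmas~\ref{lem:face}(1) and~\ref{lem:basic}(3), $v$ is positive at some point of $\inte K^*$. Since $\inte K^*$ is then connected and dense in $K^*$, it suffices to show that $v$ has no zero in $\inte K^*$.

Suppose $v(\alpha)=0$ with $\alpha\in\inte K^*$, and let $(\lambda,X)$ be a saddle point of \eqref{eq:v}. Then $\lambda$ certifies $\alpha$, and $X$ is feasible with range in the zero set $L$ of $q_\lambda$ on $H_\alpha$. The vector $\alpha$ is positive on $\overline K\setminus\{0\}$ and $T^h\subseteq\overline K\cup(-\overline K)$, so $L\cap T^h=\{0\}$. In particular $\rank X\ge2$. Hence $\dim L\ge2$ and $\lambda$ is singular.

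The subspace $L$ contains $\ker Q_\lambda$ by Lemma~\ref{lem:basic}(2), and the inclusion is strict by nondegeneracy. So $L$ is a ruling. It is critical and meets $T^h$ only at $0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}(1)]
Let $L$ be a ruling of $\lambda$. By Theorem~\ref{thm:nondeg} it suffices to show that $L$ is critical with $L\cap T^h=\{0\}$ if and only if $L$ is twisted and $\lambda>0$.

Suppose $L$ is twisted and $\lambda>0$. If $y,y'$ is the basis of $L$ giving the coordinates $s,t$, then $yy^\top+y'y'^\top$ is feasible. A point $z\in L\cap T^h$ has $\sum_i\lambda_iq_i(z)=0$. So $q(z)=0$, which forces $z=0$.

Conversely, let $X$ be feasible with range in $L$, and let $L\cap T^h=\{0\}$. On $L$ the three forms span a space of dimension at most two, so $q(L)$ is a convex cone by Dines' theorem. Hence $(\ip{Q_i}{X})_i=q(z)$ for some $z\in L$. This $z$ lies in $T^h$, so $z=0$ and $\ip{Q_i}{X}=0$ for all $i$.

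Thus on $L$ the forms have neither a definite combination nor a common nontrivial zero. The Finsler--Calabi theorem gives $\dim L=2$. Also $\rank X=2$, and in coordinates on $L$ in which $X$ is the identity the three forms are traceless. They span all traceless binary forms, because a single one has a nontrivial zero. So $L$ is twisted, and $q(L)$ is the whole plane $\lambda^\perp$. If $\lambda_j=0$, then $-e_j\in q(L)$, contradicting $L\cap T^h=\{0\}$.
\end{proof}

\section{Generic systems}\label{sec:generic}

All sets of tuples considered below are semialgebraic, by the Tarski--Seidenberg theorem and, for convex hulls, Carath\'eodory's theorem. A semialgebraic set with empty interior lies in a proper algebraic subset. We also use the usual dimension count \cite{BCR}: if for each parameter $y$ in a semialgebraic set $Y$ a semialgebraic condition on $(Q,y)$ defines a set of tuples $Q$ of codimension at least $c$, then for generic $Q$ the set of $y$ satisfying it has dimension at most $\dim Y-c$. In particular it is empty if $c>\dim Y$.

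\begin{lemma}\label{lem:trans}
A generic tuple has the following properties.
\begin{enumerate}
\item If $\theta\in\R^m\setminus\{0\}$ and $d=\dim\ker Q_\theta$, then $d(d+1)/2\le|\supp\theta|-1$.
\item The nonzero $\theta$ with $\dim\ker Q_\theta\ge2$ form a set of dimension at most $m-3$.
\item Both $(Q_1,\dots,Q_m)$ and $(A_1,\dots,A_m)$ are nondegenerate.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetric matrices of corank $d$ form a manifold of codimension $d(d+1)/2$. Its tangent space at $M$ consists of the forms that vanish on $\ker M$. For nonempty $I\subseteq[m]$, the map $(Q,\theta)\mapsto Q_\theta$ with $\theta\in\R^I\setminus\{0\}$ is a submersion. By the parametric transversality theorem \cite[Chapter 2]{GP}, for almost every tuple the maps $\theta\mapsto Q_\theta$ are transverse to all these manifolds. The exceptional set is semialgebraic, so this holds generically.

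Taking $I=[m]$ gives (2). Taking $I=\supp\theta$, transversality says that the restriction map $\eta\mapsto q_\eta|_{\ker Q_\theta}$ sends $\R^I$ onto the space of all forms on $\ker Q_\theta$. It sends $\theta$ to zero, which gives (1). For singular $\mu\in\Delta$, choose $\eta$ supported in $\supp\mu$ with $q_\eta$ positive definite on $\ker Q_\mu$, and let $\nu$ be the normalization of $\mu+\varepsilon\eta$ for small $\varepsilon>0$. This proves (3) for the $Q_i$, and the same argument applies to the $A_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Dines' theorem gives $(3)\Rightarrow(2)$, and Theorem~\ref{thm:main} gives $(2)\Rightarrow(1)$. For $(1)\Rightarrow(3)$, consider the tuples that satisfy the standing assumption, are strongly exact, and have a critical family with at least three elements. We must show that this set has empty interior. Suppose it contains a nonempty open set $\mathcal U$. We may assume that Lemma~\ref{lem:trans} holds throughout $\mathcal U$.

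Fix $Q\in\mathcal U$ and a critical family $I$ with $|I|\ge3$, arising from $\lambda\in\Delta$, a ruling $L$ and a feasible $X$. We construct $Q'\in\mathcal U$ that violates the criterion of Theorem~\ref{thm:nondeg}.

\emph{Step 1: $\dim L\le|I|-1$.} Let $d=\dim\ker Q_\lambda$. By \eqref{eq:normal}, $2\le\dim L\le d+1$. If $d=1$, the claim follows from $|I|\ge3$. If $d\ge2$, then $d+1\le d(d+1)/2\le|I|-1$ by Lemma~\ref{lem:trans}(1), because $\supp\lambda\subseteq I$.

\emph{Step 2: a valid inequality that survives perturbation.} The set $T^h$ has no nonzero point with $z_N=0$. Otherwise Lemma~\ref{lem:strict}, applied to the $A_i$, would give such a point in $S^h$, against Lemma~\ref{lem:basic}(1). Hence the compact set $\{z\in T^h:\|z\|=1,\ z_N\ge0\}$ lies in $\overline{S^+}\subseteq\overline{K_\lambda}$. It misses $\ker Q_\lambda$ by nondegeneracy. So the vector $\alpha$ of Lemma~\ref{lem:basic}(3) is positive on it. By compactness, $\alpha$ is also positive on the corresponding set for every $Q'$ near $Q$. Thus $\alpha$ lies in the cone $K^*$ of every such $Q'$.

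\emph{Step 3: the perturbation.} Choose $X'\succeq0$ near $X$ with range exactly $L$, and $\lambda'\in\Delta$ near $\lambda$ with support exactly $I$. Fix $j\in\supp\lambda$, and let $\mathcal W$ be the space of symmetric matrices orthogonal to $X'$. As $X'\to X$, the distance from $Q_i$ to $\mathcal W$ tends to zero for each $i\in I$.

Since $\rank X'\ge2$, the condition $z^\top Mz=0$ is a nontrivial linear condition on $M\in\mathcal W$ for each $z\neq0$. The unit sphere of $L$ has dimension less than $|I|-1$ by Step 1. So $|I|-1$ generic elements of $\mathcal W$ have no common nontrivial zero in $L$. Choose such elements $Q_i'$ near $Q_i$, for $i\in I\setminus\{j\}$. Put $Q_i'=Q_i$ for $i\notin I$, and define $Q_j'$ by
\[
\sum_{i\in I}\lambda_i'Q_i'=Q_\lambda .
\]
Because $\lambda_j>0$, the tuple $Q'$ can be made arbitrarily close to $Q$. We may therefore assume that $Q'\in\mathcal U$, that Step 2 applies to $Q'$, and that $\ip{Q_i'}{X'}<0$ for $i\notin I$.

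For the system $Q'$, the aggregation $\lambda'$ has matrix $Q_\lambda$. So it certifies $\alpha$, it is good and singular, and $L$ is one of its rulings. We have $\ip{Q_i'}{X'}=0$ for $i\in I\setminus\{j\}$, and also for $i=j$ because $\ip{Q_\lambda}{X'}=0$. Thus $L$ is critical.

Finally, let $z\in L$ satisfy $z^\top Q_i'z\le0$ for all $i$. Since $q_\lambda(z)=0$ and $\lambda'$ has support $I$, we get $z^\top Q_i'z=0$ for all $i\in I$. Hence $z=0$. By Theorem~\ref{thm:nondeg} the system $Q'$ is not strongly exact, contradicting $Q'\in\mathcal U$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}(2)]
Let $z\ne0$ satisfy $q(z)=0$. Any singular good aggregation has a ruling containing $z$, and then $zz^\top$ makes $\{1,2,3\}$ critical. By Theorem~\ref{thm:generic}, strong exactness is therefore equivalent to $\Omega$ being nonempty and having no singular element. In that case $\Omega\cap\Delta$ is open and closed in $\Delta$ by Lemma~\ref{lem:basic}(4), so it equals $\Delta$. Then $\conv(S)\subseteq\bigcap_iS_{e_i}=S$.
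\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rare}]
Suppose that Lemma~\ref{lem:trans} and HHC hold. By Theorem~\ref{thm:main} and Lemma~\ref{lem:face}(1), some $Q_\lambda$ has one negative and $n\ge3$ positive eigenvalues. By Lemma~\ref{lem:trans}(2) we can join $\lambda$ to $-\lambda$ by a path in $\R^m\setminus\{0\}$ along which the corank is at most one. Let $\theta$ be the last point of the path with at most one negative eigenvalue. Then $Q_\theta$ has exactly one negative eigenvalue, and its kernel is a line $\R y$.

Let $z\notin\R y$ satisfy $q_\theta(z)=0$, and let $L=\R y+\R z$. By \eqref{eq:normal}, $q_\theta$ is nonnegative on the hyperplane $H=(Q_\theta z)^\perp$, with zero set $L$. So $q(L)=q(H)\cap\theta^\perp$ is convex. It follows that
\begin{equation}\label{eq:dep}
q(y),\quad (y^\top Q_iz)_{i\in[m]},\quad q(z)\qquad\text{are linearly dependent.}
\end{equation}
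Indeed, otherwise $q(L)$ would be an injective linear image of the nonconvex set $\{(s^2,2st,t^2):s,t\in\R\}$.

We show that a generic tuple has no unit vector $\theta$ with these properties. Fix $\theta$ and an index $j$ with $\theta_j\neq0$, and use $Q_\theta$ and the $Q_i$, $i\ne j$, as coordinates on the space of tuples. Singularity of $Q_\theta$ has codimension one. Given $Q_\theta$, extend $y$ to a basis by zeros $z_1,\dots,z_n$ of the indefinite form $q_\theta$.

Delete the $j$th coordinate from the vectors in \eqref{eq:dep}, for $z=z_1,\dots,z_n$. The resulting $2n+1$ vectors of $\R^{m-1}$ consist of distinct entries of the matrices $Q_i$, $i\ne j$, in this basis, so they vary independently. One possibility is that the vector coming from $q(y)$ is zero, which has codimension $m-1$. Otherwise, modulo that vector we have $n$ dependent pairs in $\R^{m-2}$, which has codimension $n(m-3)\ge m-1$. The total codimension is at least $m$, while $\theta$ ranges over a sphere of dimension $m-1$.
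\end{proof}

\section{Finitely and infinitely many aggregations}\label{sec:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $B$ be the set of $x\in\partial\conv(S)$ such that $f_\mu(x)<0$ for all $\mu\in\Lambda$. It suffices to show that $B=\emptyset$. Then the convex set $\bigcap_{\mu\in\Lambda}S_\mu^+$ contains $\conv(S)$ and misses its boundary, so the two sets are equal. The boundary of $\conv(S)$ is a topological manifold of dimension $n-1$, and $B$ is open in it. So if $B\ne\emptyset$, the cone $C$ over $B\times\{1\}$ has dimension $n$. We show that $\dim C<n$.

Let $z\in C$. Every good aggregation is nonpositive at $z$, and by exactness $q_\lambda(z)=0$ for some $\lambda\in\Omega\cap\Delta$. Put $I=\supp\lambda$ and $k=|I|$. Then $k\ge3$, since otherwise $\lambda$ would be a convex combination of elements of $\Lambda$.

By Lemma~\ref{lem:face}(2), $z=z_1+\dots+z_r$, where the $z_a\in T^h$ are linearly independent and lie in a subspace on which $q_\lambda$ vanishes. Let $Z$ have columns $z_1,\dots,z_r$. Using \eqref{eq:normal} we get $r\le n$ and
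\begin{equation}\label{eq:inc}
q_i(z_a)=0\quad(i\in I,\ a\in[r]),\qquad Z^\top Q_\lambda Z=0,\qquad\rank(Q_\lambda Z)\le1 .
\end{equation}
If $r=1$, then $z$ is a common zero of three of the forms. Generically such points form a set of dimension at most $N-3<n$.

Let $r\ge2$. We have $k-1>r/2$. This is clear for $r=2$. For $r\ge3$, the corank of $Q_\lambda$ is at least $r-1$, so $k-1\ge r(r-1)/2$ by Lemma~\ref{lem:trans}(1).

Now fix $I$ and $r$. The pairs $(\lambda,Z)$, with $\lambda\in\Delta$ of support $I$ and $Z$ of rank $r$, form a set of dimension $k-1+Nr$. For one such pair choose $j\in I$, and use $Q_\lambda$ and the $Q_i$, $i\ne j$, as coordinates. The first part of \eqref{eq:inc} imposes $(k-1)r$ independent linear conditions on the $Q_i$, $i\neq j$. In a basis beginning with $z_1,\dots,z_r$, the other two parts say that the leading $r\times r$ block of $Q_\lambda$ is zero and that the $(N-r)\times r$ block below it has rank at most one. So for a generic tuple the solutions $(\lambda,Z)$ of \eqref{eq:inc} form a set of dimension at most
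\begin{multline*}
k-1+Nr-(k-1)r-\frac{r(r+1)}2-(N-r-1)(r-1)\\
=n-(r-1)\Big(k-1-\frac r2\Big)<n .
\end{multline*}
The same bound holds for the set of sums $z_1+\dots+z_r$. There are finitely many pairs $(I,r)$, so $\dim C<n$.
\end{proof}

The system in Theorem~\ref{thm:infinite} depends only on the Gram matrix of $x$ and $y$, a structure known to produce hidden convexity \cite{Beck}. We check that convexity survives restriction to every hyperplane.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
The set $S$ is nonempty and bounded. Let $M$ be the $2\times2$ matrix with columns $x,y$, let $G=M^\top M$, and let $t$ be the homogenizing variable. Then $q=(G_{11}-t^2,\,G_{22}-t^2,\,-2G_{12})$ is a linear function of $(G,t^2)$. For HHC it suffices to show that $(M,t)\mapsto(G,t^2)$ maps each hyperplane $\ip{W}{M}=ct$ onto a convex set.

For $G\succeq0$, the matrices with Gram matrix $G$ are the products $UG^{1/2}$ with $U$ orthogonal. The maximum $\phi(G)$ of $\ip{W}{M}$ over them is the sum of the two singular values of $WG^{1/2}$. Hence
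\[
\phi(G)^2=\tr(W^\top WG)+2\,|\det W|\sqrt{\det G},
\]
which is concave on the cone of positive semidefinite $2\times2$ matrices. Rotating a maximizer $M$ continuously to $-M$ shows that $\ip{W}{M}$ takes exactly the values in $[-\phi(G),\phi(G)]$. So the image of the hyperplane is
\[
\{(G,s):\ G\succeq0,\ s\ge0,\ c^2s\le\phi(G)^2\},
\]
also when $c=0$. This set is convex.

Next, let $R_\lambda=\left[\begin{smallmatrix}\lambda_1&-\lambda_3\\-\lambda_3&\lambda_2\end{smallmatrix}\right]$. Then $f_\lambda=\ip{R_\lambda}{G-I_2}$ and $A_\lambda=R_\lambda\otimes I_2$. A negative eigenvalue of $R_\lambda$ gives two negative eigenvalues of $Q_\lambda$. Hence a nonzero $\lambda\ge0$ is good if and only if $R_\lambda\succeq0$.

For a unit vector $w\in\R^2$ with positive entries, choose a point $p_w\in\R^4$ with Gram matrix $I_2-ww^\top$. Then $f_\lambda(p_w)=-w^\top R_\lambda w$. For good $\lambda$ this is negative unless $R_\lambda w=0$, that is, unless $\lambda$ is a multiple of $\lambda(w)=(w_2^2,\,w_1^2,\,w_1w_2)$. The aggregation $\lambda(w)$ is good and vanishes at $p_w$, so $p_w\notin\conv(S)$. Therefore $\Omega'$ contains a positive multiple of $\lambda(w)$ for every $w$. These uncountably many rays are distinct.
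\end{proof}

\section{A certificate for $\conv(S)\ne\R^n$}\label{sec:cert}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let the system be strongly exact. After a translation $0\in S$, so $c_i<0$ for all $i$. Choose $a\ne0$ with $a^\top x$ bounded above on $S$. For every large integer $k$ the vector $(-a,k)$ lies in $K^*$, so it is certified by some $\lambda^k\in\Delta$. Evaluating at $(x,a^\top x/k)$ gives
\begin{equation}\label{eq:far}
x^\top A_{\lambda^k}x+\frac2k\,(b_{\lambda^k}^\top x)(a^\top x)\ \ge\ -\frac{c_{\lambda^k}}{k^2}(a^\top x)^2\ \ge\ 0\qquad\text{for all }x\in\R^n .
\end{equation}
The middle term is positive at $x=a$, so $(A_{\lambda^k},b_{\lambda^k})\ne0$.

Rescale $\lambda^k$ so that this pair has norm one, and pass to a subsequence along which the pairs converge. The rescaled weights may be unbounded. However, the cone generated by the finitely many pairs $(A_i,b_i)$ is closed, so the limit equals $(A_\lambda,b_\lambda)$ for some $\lambda\ge0$. It has norm one, so $f_\lambda$ is not constant. Letting $k\to\infty$ in the outer inequality of \eqref{eq:far} gives $A_\lambda\succeq0$.

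For the second statement, let $S\ne\emptyset$ and let $[m]$ satisfy HHC. If $\conv(S)\ne\R^n$, the system is strongly exact by Theorem~\ref{thm:main}, and the first statement applies. Conversely, a nonconstant convex quadratic function $f_\lambda$ is unbounded above. So $S_\lambda$ is a proper convex subset of $\R^n$ containing $S$.
\end{proof}

\end{document}
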